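# Generic Collapse of Hyperbolic Turnpike Hypersurfaces to Periodic Orbits above a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strict dissipativity with respect to a manifold drives optimal solutions towards that manifold, but it does not say which motions on it they follow. We study this question for control-affine problems with stage cost $|u|^2+Qh^2$ and free terminal state. Here $h$ is a scalar output of relative degree one, its zero set $M$ is compact and invariant, and the linearization along $M$ is controllable. Every uncontrolled motion on $M$ has zero cost. Suppose that the flow on $M$ is Anosov and that its weakest expansion rate exceeds twice the fastest rate at which optimal solutions approach $M$. We prove that, for an open and dense set of such smooth weights, optimal solutions that start off $M$ with bounded cost have an exponential turnpike at one of finitely many periodic orbits. The factor two is sharp. If the strongest expansion rate is below twice the slowest approach rate, the turnpike has positive entropy for every weight. If it is below that rate itself, the turnpike is all of $M$. Speed regulation on a hyperbolic surface exhibits all three regimes.

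## 1 Introduction

A mechanical system with symmetry admits trims, that is, motions generated by the symmetry group under a constant input [2]. If the symmetry comes from cyclic variables, nearby trims separate at most linearly in time. For other groups they can separate exponentially. The trims of a free particle in the hyperbolic plane are its geodesics, and on a compact quotient they form a chaotic flow.

Turnpike theorems describe the middle part of optimal solutions on long horizons, see the survey [4]. Exponential estimates are available for steady states [3, 5] and for periodic solutions of problems with periodic data [6]. Turnpikes along trims are treated in [7, 8]. Faulwasser, Flaßkamp, Ober-Blöbaum, Schaller and Worthmann [1] introduced manifold turnpikes. They showed that strict dissipativity with respect to a manifold, together with cost controllability, bounds the time spent away from it. They also related the optimality conditions to those of a reduced problem on the manifold, and they proposed general symmetries as the next step.

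These results leave open whether the manifold is the attractor of the optimal control problem (OCP) or merely contains it. If all motions on the manifold have the same cost, neither the dissipation inequality nor the reduced problem prefers any of them.

The present paper shows that the full problem can nevertheless select among them. We consider the regulation of a scalar output, such as a speed or an energy, to a compact invariant hypersurface $M$. The terminal state is free, and the standing hypotheses are collected in Assumption 1. Let $\lambda_-$ and $\lambda_+$ be the weakest and strongest expansion rates of the flow on $M$. Let $\nu_-$ and $\nu_+$ be the slowest and fastest rates of approach to $M$, which are given by a scalar Riccati equation. We prove the following.

* If the flow is Anosov and $\lambda_->2\nu_+$, then for an open and $C^\infty$-dense set of weights the turnpike collapses to finitely many periodic orbits (Theorem 12). For a locally maximal hyperbolic set, the same holds for infinite-horizon solutions that approach this set.
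* If the flow is Anosov and $\lambda_+<2\nu_-$, then the turnpike has positive entropy for every weight (Theorem 15(b)).
* If $\lambda_+<\nu_-$, then the turnpike is all of $M$, whatever the flow (Theorem 15(a)). This covers compact hypersurfaces of trims of cyclic variables.

The idea behind the threshold is simple. An input of size $e^{-\lambda t}$ near the initial time changes the position on $M$ at time $t$ by order one, whereas the cost remaining at that time is of order $e^{-2\nu t}$. If $\lambda>2\nu$, steering on $M$ is negligible compared with what it can save. That small inputs can steer chaotic motion is classical [17]. Here optimality produces such steering although the cost vanishes on all of $M$.

The closest earlier results belong to ergodic optimization. Typical periodicity of optimal measures was conjectured in [9] and proved in several settings [10, 11, 12]; see [13] for Aubry sets. There the perturbation changes the average cost of the orbits. In our problem every orbit of $M$ keeps zero cost for every weight. Our selection problem is closer to the discounted problems for circle maps in [14, 15]. From this literature we borrow the comparison of discounted sums along asymptotic orbits and the use of transversal finite-dimensional perturbations [15, 16]. Counting pasts that admit two futures goes back to Morse and Hedlund [18].

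Section 2 fixes the setting and Section 3 analyzes optimal solutions near $M$. Section 4 identifies the motions that can be selected, and Section 5 proves that they are generically periodic. Section 6 shows that the threshold is sharp. Section 7 treats a mechanical example, and Section 8 concludes.

**Notation.** The letters $C,c$ denote positive constants that may change from line to line. Riemannian distance is written $d$. The topological entropy of the time-one map on a compact invariant set $\Lambda$ is $\operatorname{ent}(\Lambda)$, with $\operatorname{ent}(\emptyset)=0$.

## 2 Control systems with an invariant hypersurface

### 2.1 Problem statement

Let $X$ be a connected Riemannian manifold, $f_0,\dots,f_k$ smooth vector fields, and $h,Q$ smooth functions with $\inf Q>0$. For $T\in(0,\infty]$ consider

$$
\begin{aligned}
V_T(x^0)=\min_{u\in L^2([0,T],\mathbb R^k)}\ &\int_0^T \ell(x,u)\,dt,\qquad \ell(x,u)=|u|^2+Q(x)h(x)^2,\\
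\text{subject to }\ &\dot x=f_0(x)+\sum_{i=1}^k u_if_i(x),\qquad x(0)=x^0 .
\end{aligned}\tag{OCP}
$$

Put $M=h^{-1}(0)$, $b=(dh\cdot f_i)_{1\le i\le k}$ and $\beta=|b|^2$. The following holds throughout.

**Assumption 1.**

1. The function $h$ is proper, $0$ is a regular value, $f_0$ is tangent to $M$, and $|dh\cdot f_i|\le C(1+|h|)$ for $0\le i\le k$.
2. We have $\beta>0$ on $M$.
3. The linearization along each uncontrolled trajectory in $M$ is controllable on $[0,1]$.

Trajectories do not escape in finite time, and by weak compactness the minimum is attained whenever it is finite. The problem is strictly dissipative with respect to $M$, with zero storage function.

Write $F=f_0|_M$, let $\varphi^t$ be its flow, and call $q=Q|_M$ the *weight*. Near $M$ we use coordinates $x=(y,z)\in M\times\mathbb R$ with $z=h(x)$. Since $dh\cdot f_0=ah$ for a smooth function $a$,

$$
\dot y=F(y)+O(|z|+|u|),\qquad \dot z=a(x)z+b(x)\cdot u. \tag{1}
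$$

**Definition 2 (Effective turnpike).** A compact set $K\subset X\setminus M$ is *admissible* if $V_\infty$ is bounded on $K$. Its *effective turnpike* $\mathcal L(K)$ consists of all limits of points $x_n(t_n)$, where $x_n$ is optimal on a finite horizon $T_n$, $x_n(0)\in K$, $t_n\to\infty$ and $T_n-t_n\to\infty$.

Section 3 shows that the level sets $M_{z_0}=\{h=z_0\}$ are admissible for small $z_0\ne0$. It also shows that $z$ and $u$ decay, so that $\mathcal L(K)$ is a compact invariant subset of $M$.

Suppose that a closed set $\Lambda$ has the measure turnpike property of [1] on $K$. Then each orbit in $\mathcal L(K)$ spends finite time outside any neighborhood of $\Lambda$. Hence $\Lambda$ carries every invariant probability measure of $\mathcal L(K)$.

### 2.2 The transverse linear-quadratic problem

For $m\in M$ let $P(m)$ be the minimum of $\int_0^\infty(|v|^2+q\xi^2)\,dt$ subject to $\dot\xi=a\xi+b\cdot v$ and $\xi(0)=1$. The coefficients are evaluated along $\varphi^tm$. Since $q,\beta>0$, the function $P$ is the unique positive continuous solution of the Riccati equation along the flow,

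$$
-\dot P=q+2aP-\beta P^2. \tag{2}
$$

The optimal state is

$$
Z_m(t)=\exp\Big(-\int_0^t\kappa(\varphi^sm)\,ds\Big),\qquad \kappa=\beta P-a .
$$

We use this formula for all real $t$. The identity $\frac d{dt}(PZ_m^2)=-(q+\beta P^2)Z_m^2$ gives

$$
Z_m(s)\le Ce^{-c(s-t)}Z_m(t)\qquad(s\ge t). \tag{3}
$$

Consequently the linearization of (2) is invertible on continuous functions. By the implicit function theorem, $P$ depends smoothly on $q$ in the supremum norm, and its derivative in the direction $g$ is

$$
\partial_gP(m)=\int_0^\infty g(\varphi^tm)Z_m(t)^2\,dt. \tag{4}
$$

We define

$$
\nu_-=\lim_{t\to\infty}\frac1t\min_{m\in M}\int_0^t\kappa(\varphi^sm)\,ds>0,\qquad
\lambda_+=\lim_{t\to\infty}\frac1t\max_M\log\|D\varphi^t\|\ge0 .
$$

### 2.3 Hyperbolic sets

Let $\Omega\subset M$ be a compact, locally maximal hyperbolic set without equilibria, with splitting $E^s\oplus\mathbb RF\oplus E^u$ and $E^u\neq0$. The flow is *Anosov* if $\Omega=M$. Set

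$$
\nu_+=\lim_{t\to\infty}\frac1t\max_{m\in\Omega}\int_0^t\kappa(\varphi^sm)\,ds,\qquad
\lambda_-=-\lim_{t\to\infty}\frac1t\max_\Omega\log\|D\varphi^{-t}|_{E^u}\| .
$$

We write $W^u(m)$ and $W^s(m)$ for the strong unstable and stable manifolds. The distance in $W^u(m)$ is $d^u$, and $W^u_r(m)$ is the closed $d^u$-ball of radius $r$. Let $R=\max_M\|D\varphi^1\|+1$. We rescale the metric so that the balls $W^u_{R+3}(m)$ are local leaves on which $d^u\le2d$. The following facts are standard [19, 20].

**(H1)** The discs $W^u_r(m)$ depend continuously on $m\in\Omega$ in the $C^1$ topology and Hölder continuously in the $C^0$ topology. For $\lambda<\lambda_-$ and $t\ge0$, the map $\varphi^{-t}$ multiplies $d^u$ on these discs by at most $Ce^{-\lambda t}$.

**(H2)** For nearby $m_1,m_2\in\Omega$ there is a unique small $s$ such that $W^u_{\rm loc}(m_1)$ meets $W^s_{\rm loc}(\varphi^sm_2)$. The intersection is a point $[m_1,m_2]\in\Omega$. Its distances from $m_1,m_2$, and also $|s|$, are at most $Cd(m_1,m_2)$. The bracket commutes with the flow while the two orbits stay close.

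**(H3)** There are finitely many periodic orbits of period at most $L$ in $\Omega$, for each $L$. Each is an isolated invariant set.

## 3 Optimal control near the manifold

We use the Hamiltonian $\langle p,f_0+\sum u_if_i\rangle-\ell$. Along normal extremals $u_i=\frac12\langle p,f_i\rangle$, and $p(T)=0$ if $T<\infty$.

The time-one endpoint map is $C^1$ on $X\times L^2$. By Assumption 1 its derivative in $u$ is onto along the compact set $M\times\{0\}$. This derivative therefore has a uniformly bounded right inverse near that set. In particular, the endpoint of a unit-time arc near $M$ with small control can be moved by any small distance $\varepsilon$ at extra cost at most $C\varepsilon$.

**Lemma 3 (A priori bounds).** There is $\delta>0$ such that every optimal solution with $|z(t_0)|\le\delta$ and $T\ge t_0+1$ is a normal extremal and satisfies, for $t_0\le t\le T$,

$$
|z(t)|\le Ce^{-c(t-t_0)}|z(t_0)|,\qquad |p(t)|+|u(t)|+|\dot z(t)|\le C|z(t)|. \tag{5}
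$$

For admissible $K$ there are $t_0$ and $c_K>0$ such that $c_K\le|z(t_0)|\le\delta$ for all optimal solutions from $K$ with $T\ge t_0+1$.

*Proof.* Near $M$, the feedback $u=-(a+1)zb/\beta$ gives $\dot z=-z$. Thus $V_T\le Ch^2$ there, and (1) gives $|\frac d{dt}z^2|\le C\ell$.

Let $J(t)=\int_t^T\ell\,ds$. As long as the solution stays near $M$, we have $z(t)^2\le z(t_0)^2+CJ(t_0)\le Cz(t_0)^2$. So it stays there if $\delta$ is small. Next, $J\le Cz^2\le-C\dot J$, and $z(t)^2\le CJ(t-1)$ for $t\ge t_0+1$. This proves the first estimate.

The solution is normal because the endpoint map is a submersion. Let $t\le T-1$, and consider a variation $(\tilde x,\tilde u)$ with $\tilde x(t)=0$. The adjoint equation gives

$$
\langle p,\tilde x\rangle(t+1)=\int_t^{t+1}\big(2u\cdot\tilde u+d(Qh^2)\cdot\tilde x\big)\,ds\le CJ(t)^{1/2}\|\tilde u\|_{L^2}.
$$

The bounded right inverse yields $|p(t+1)|\le CJ(t)^{1/2}$. Integrating the adjoint equation backwards gives $|p(t)|\le CJ(t)^{1/2}\le C|z(t)|$. For $t>T-1$, integrate backwards from $p(T)=0$ instead. This proves (5).

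Solutions from $K$ have bounded cost, so they reach $|z|\le\delta/C$ in bounded time. This provides $t_0$. By (5), the point $(x,p)(t_0)$ lies within $C|z(t_0)|$ of $M\times\{0\}$, which is a compact invariant set of the extremal flow. If $|z(t_0)|$ could be arbitrarily small, then $x(0)$ would be arbitrarily close to $M$. This is impossible for $x(0)\in K$. ∎

**Lemma 4 (Transverse limit).** Let $x_n^0\notin M$ converge to $m\in M$, and let $T_n\to\infty$, where $T_n=\infty$ is allowed. Then

$$
V_{T_n}(x^0_n)/h(x_n^0)^2\to P(m).
$$

Along optimal solutions, $z_n(t)/z_n(0)\to Z_m(t)$ locally uniformly.

*Proof.* Apply $h(x_n^0)$ times the optimal control of Section 2.2 on $[0,S]$, and the feedback of the previous proof afterwards. On $[0,S]$ the states converge to $\varphi^tm$. By (1), the upper limit of the normalized cost is at most $P(m)+CZ_m(S)^2$. Now let $S\to\infty$.

Conversely, the normalized optimal controls $u_n/z_n(0)$ are bounded in $L^2$. Along a subsequence they converge weakly to some $v$. Then $x_n(t)\to\varphi^tm$, and $z_n/z_n(0)$ converges locally uniformly to the linear response to $v$. By lower semicontinuity, the lower limit of the normalized cost is at least the cost of $v$, which is at least $P(m)$. Hence equality holds, and $v$ is the unique minimizer. ∎

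**Corollary 5 (Approach rates).** Consider the solutions of Lemma 3 and times $t_0\le t\le s\le T$.

(a) If $\nu<\nu_-$ and $\delta$ is small enough, then $|z(s)|\le Ce^{-\nu(s-t)}|z(t)|$.

(b) If $\nu>\nu_+$ and $x$ stays close enough to $\Omega$ on $[t,s]$, then $|z(t)|\le Ce^{\nu(s-t)}|z(s)|$.

*Proof.* Choose $S$ with $Z_m(S)<e^{-\nu S}$ on $M$ in case (a), and with $Z_m(S)>e^{-\nu S}$ on $\Omega$ in case (b). By Lemma 4 and compactness, $z(t+S)/z(t)$ obeys the same inequality whenever the remaining horizon exceeds a fixed number. The leftover intervals have bounded length and are controlled by $|\dot z|\le C|z|$. ∎

## 4 Ground states on the manifold

In this section and the next, the weight belongs to the open set

$$
\mathcal Q=\{q\in C^\infty(M):\ q>0,\ \lambda_->2\nu_+\}.
$$

We fix numbers $\nu,\lambda$ with $2\nu_+<2\nu<\lambda<\lambda_-$. They remain valid for nearby weights.

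### 4.1 Comparing two futures with a common past

For $y,y'\in M$, unprimed and primed coefficients are evaluated at $\varphi^ty$ and $\varphi^ty'$, respectively. Put

$$
D=P'-P,\qquad G=Z_yZ_{y'},\qquad E=(q'-q)+(a'-a)(P+P')-(\beta'-\beta)PP'.
$$

Subtracting two copies of (2) gives $\dot D=(\kappa+\kappa')D-E$. Hence

$$
G(t)D(t)=\int_t^\infty GE\,ds. \tag{6}
$$

Note that $|E(t)|\le Cd(\varphi^ty,\varphi^ty')$, although $P$ need not be Lipschitz.

Let $\mathcal P_r$ be the compact set of pairs $(y,y')$ that lie in a common disc $W^u_r(m)$ with $m\in\Omega$. For such a pair write $d(t)=d^u(\varphi^ty,\varphi^ty')$. For $s\le t\le0$ we have

$$
d(s)\le Ce^{-\lambda(t-s)}d(t),\qquad Z_y(s)\le Ce^{\nu(t-s)}Z_y(t), \tag{7}
$$

and the same for $Z_{y'}$. Since $\lambda>2\nu$, we may define

$$
\Delta_q(y,y')=\int_{-\infty}^\infty GE\,dt=\lim_{t\to-\infty}G(t)D(t). \tag{8}
$$

This function is antisymmetric in $(y,y')$. Moving both points by the flow multiplies it by a positive number.

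**Definition 6 (Ground state).** A point $m\in\Omega$ is a *ground state* if $\Delta_q(m,y)\ge0$ for all $y\in W^u(m)$. The set of ground states is denoted by $N_q$.

**Lemma 7 (Regularity).** On $\mathcal P_r$ the function $\Delta_q$ is Hölder continuous, with exponent and constant locally uniform in $q$. Both $\Delta_q$ and $\partial_g\Delta_q$ are jointly continuous in the pair and in $q$. The set $N_q$ is compact and invariant, and it is upper semicontinuous in $q$.

*Proof.* For arbitrary $y,y'$ and $t\ge0$ we have $|E(t)|\le C\min\{1,e^{Ct}d(y,y')\}$. So (3) and (6) show that $P$ is Hölder.

For two pairs in $\mathcal P_r$ at distance $\varepsilon$, the integrands in (8) therefore differ by at most $C\varepsilon^ce^{C|t|}$. Each is bounded by $Ce^{-c|t|}$. Splitting the integral where $|t|$ is a small multiple of $\log(1/\varepsilon)$ proves Hölder continuity.

The derivative of the integrand in the direction $g$ is bounded by $C(1+|t|)e^{-c|t|}$. Dominated convergence gives the second assertion. The last one follows from this continuity, from (H1), and from the behavior of $\Delta_q$ under the flow. ∎

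### 4.2 Optimal solutions select ground states

**Proposition 8 (Selection).** There is $\delta_*>0$ with the following property. Let $x_n$ be optimal solutions from an admissible set, with horizons $T_n\le\infty$. Suppose that $s_n\to\infty$, $T_n-s_n\to\infty$ and $x_n(s_n)\to m\in\Omega$. If $\operatorname{dist}(x_n(t),\Omega)\le\delta_*$ on $[t_1,s_n]$ for some fixed $t_1$, then $m\in N_q$.

*Proof.* We drop the index $n$ and take $t_1\ge t_0+1$. Lemma 3 bounds $|z(t_1)|$ from below, independently of $n$. By Corollary 5(b),

$$
z(s)^2\ge c\,e^{-2\nu(s-t_1)}. \tag{9}
$$

We construct competitors with the same output $z(t)$ on $[t_1,s]$. Define the feedback

$$
U(t,\hat y)=u(t)+\frac{\hat b}{|\hat b|^2}\big(\dot z(t)-\hat az(t)-\hat b\cdot u(t)\big),
$$

where $\hat a,\hat b$ are evaluated at $(\hat y,z(t))$. It reproduces $z(t)$, and $U(t,y(t))=u(t)$. By (5), $\|U(t,\cdot)\|_{C^1}\le C|z(t)|$. Under this feedback $\hat y$ follows a time-dependent vector field that is $C|z(t)|$-close to $F$ in $C^1$ and has $y$ as a solution. The stage costs of $\hat y$ and $y$ differ by at most $Cz(t)^2d(\hat y(t),y(t))$.

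For large $S$, the map $\varphi^S$ expands $E^u$ by more than $e^{\lambda S}$, while its derivative on $E^s\oplus\mathbb RF$ is bounded independently of $S$. If $\delta_*$ is small, the Hadamard–Perron theorem for sequences of maps [19, Theorem 6.2.8] applies to the time-$S$ maps of our field, in charts along $y$. It gives a disc through $y(s)$ which is a uniformly Lipschitz graph over a ball of fixed radius in the continuously extended bundle $E^u$. Solutions ending on this disc satisfy

$$
d(\hat y(t),y(t))\le Ce^{-\lambda(s-t)}\varepsilon\quad(t_1\le t\le s),\qquad \varepsilon=d(\hat y(s),y(s)). \tag{10}
$$

As $n\to\infty$, the field converges to $F$ on bounded time intervals around $s$. By (10), all limit points of the discs lie in $W^u_{\rm loc}(m)$. This leaf is also a graph over $E^u(m)$. Hence there is a fixed $r_0>0$ such that each $m'\in W^u_{r_0}(m)$ is a limit of such endpoints $\hat y(s)$.

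The competitor follows $x$ until $t_1-1$ and is then steered to $(\hat y(t_1),z(t_1))$. It follows $(\hat y,z)$ until $s$ and continues optimally. Optimality of $x$, (10) and Corollary 5(b) give

$$
\begin{aligned}
V_{T-s}(y(s),z(s))-V_{T-s}(\hat y(s),z(s))
&\le C\varepsilon e^{-\lambda(s-t_1)}+C\varepsilon\int_{t_1}^se^{-\lambda(s-t)}z(t)^2\,dt\\
&\le C\varepsilon e^{-\lambda(s-t_1)}+C\varepsilon z(s)^2 .
\end{aligned}
$$

Divide by $z(s)^2$ and let $n\to\infty$. The first term disappears by (9), and Lemma 4 yields

$$
P(m')-P(m)\ge-Cd(m,m')\qquad\text{for } m'\in W^u_{r_0}(m). \tag{11}
$$

Using the times $s_n-\tau$, we obtain (11) at every point $\varphi^{-\tau}m$, with the same $C$ and $r_0$. Thus, for any $m'\in W^u(m)$ and large $\tau$,

$$
G(-\tau)D(-\tau)\ge-Ce^{-(\lambda-2\nu)\tau}.
$$

By (8), $\Delta_q(m,m')\ge0$. ∎

## 5 Generic collapse of the turnpike manifold

Two distinct ground states on one unstable leaf form a *tie*. By antisymmetry, $\Delta_q$ vanishes at every tie. Some integer iterate of the flow maps a given tie to leaf distance in $[1,R]$, and hence into the compact set

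$$
\mathcal Z_q=\{(m,m')\in N_q\times N_q:\ m'\in W^u_R(m),\ d(m,m')\ge\tfrac12\}.
$$

This set is upper semicontinuous in $q$.

### 5.1 Ties and how to break them

**Lemma 9 (Absence of ties).** If $\mathcal Z_q=\emptyset$, then $N_q$ is a finite union of periodic orbits.

*Proof.* We first show that $[m,m']=m$ for all sufficiently close $m,m'\in N_q$. Otherwise, take such pairs with distance tending to zero and $[m,m']\ne m$. Flow forward until $m$ and $[m,m']$ have leaf distance one. The image of $[m,m']$ stays within $Cd(m,m')$ of the orbit of $m'$. A limit of these configurations is a tie, which is a contradiction.

By compactness there are thus $m_1,\dots,m_I\in N_q$ such that $N_q$ is covered by the local stable manifolds of the arcs $\varphi^{[-1,1]}m_i$. Apply $\varphi^t$, and let $t\to\infty$ along a sequence for which all $\varphi^tm_i$ converge. Since $N_q$ is invariant, it lies in the union of $I$ compact orbit arcs. A full orbit contained in finitely many compact arcs is periodic. ∎

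**Lemma 10 (Transversality).** For every tie $(m,m')$ there is $g\in C^\infty(M)$ with $\partial_g\Delta_q(m,m')\ne0$.

*Proof.* Since $\Delta_q(m,m')=0$, equation (6) becomes $G(t)D(t)=-\int_{-\infty}^tGE\,ds$. By (7), $|D(t)|\le Cd(t)$ for $t\le0$, and so $|\kappa'-\kappa|\le Cd(t)$. Hence the ratio $r(t)=Z_m(t)/Z_{m'}(t)$ has a limit $r_*>0$ as $t\to-\infty$, with error $O(d(t))$. Put $w=Z_m^2/r_*$ and $w'=r_*Z_{m'}^2$. Then

$$
w'(t)/w(t)=1+O(d(t))\qquad(t\le0). \tag{12}
$$

Differentiate (6) at time $-\tau$ in the direction $g$. The term $D\,\partial_gG$ is $O(\tau e^{-(\lambda-2\nu)\tau})$. By (4), the term $G\,\partial_gD$ equals

$$
r(-\tau)\int_{-\tau}^\infty g(\varphi^tm')Z_{m'}^2\,dt-r(-\tau)^{-1}\int_{-\tau}^\infty g(\varphi^tm)Z_m^2\,dt .
$$

Replacing $r(-\tau)$ by $r_*$ causes an error $O(e^{-(\lambda-2\nu)\tau})$. Therefore

$$
\partial_g\Delta_q(m,m')=\int_{-\infty}^\infty\big(w'(t)g(\varphi^tm')-w(t)g(\varphi^tm)\big)\,dt. \tag{13}
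$$

The factors $w,w'$ grow exponentially in the past, so cancellation has to be excluded. We distinguish two cases.

*Case 1: the $\alpha$-limit set of $m$ is a periodic orbit $\Gamma$.* Two distinct points of $\Gamma$ are not backward asymptotic, so we may assume that $m'\notin\Gamma$. The orbit of $m'$ is then not periodic. On $M\setminus\Gamma$, formula (13) is integration against a locally finite signed measure. It suffices to show that this measure is nonzero.

If $m$ is not on the orbit of $m'$, each arc of that orbit has positive measure. If $m=\varphi^\tau m'$ with $\tau\neq0$, then $w(t)=c_0w'(t+\tau)$ for a constant $c_0$, and the measure is $(1-c_0)w'(t)\,dt$ along the orbit. If $c_0=1$, then (12) would give $w'(t+\tau)/w'(t)\to1$ as $t\to-\infty$. This contradicts (3).

*Case 2: the $\alpha$-limit set of $m$ is not a periodic orbit.* This set is connected. By (H3), for any $L$ it contains a point $\bar m$ that has no period in $(0,L+1]$. Choose $t_j\to-\infty$ with $\varphi^{t_j}m\to\bar m$. Take a flow box centered at $\bar m$, with coordinates $(s,\xi)$ and $F=\partial_s$. Its size and distortion can be chosen independently of $\bar m$ and $L$.

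Let $\xi_j,\xi_j'$ be the transverse coordinates of $\varphi^{t_j}m$ and $\varphi^{t_j}m'$. Since $E^u$ is uniformly transverse to $F$, the number $\varepsilon_j=|\xi_j-\xi'_j|$ is comparable to $d(t_j)$. Set

$$
g_j(s,\xi)=\chi(s)\,\psi\big((\xi-\xi'_j)/\varepsilon_j\big).
$$

Here $\chi,\psi$ are fixed bump functions with values in $[0,1]$ and equal to one at the origin. The support of $\chi$ is short, and that of $\psi$ lies in the open unit ball. We split (13) into three parts, for large $j$.

* For $|t-t_j|\le L$, the orbit of $m$ misses the support of $g_j$ and the orbit of $m'$ crosses it once. This follows from the choice of $\bar m$. The contribution is at least $c\,w(t_j)$.
* For $t>t_j+L$, the contribution is at most $Ce^{-cL}w(t_j)$ in modulus, by (3).
* For $t<t_j-L$, the integrand is at most $Cw(t)d(t)/d(t_j)$ in modulus, by (12) and $\operatorname{Lip}g_j\le C/d(t_j)$. By (7), the contribution is at most $Ce^{-(\lambda-2\nu)L}w(t_j)$.

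The constants do not depend on $L$. Choosing $L$ large and then $j$ large makes (13) positive. ∎

### 5.2 Removing all ties

There may be uncountably many ties, so they cannot be broken one at a time. Instead, we show that a typical small perturbation either removes them all or lowers the entropy of $N_q$ by a fixed amount. We use two facts about an ergodic invariant probability measure of a $C^2$ diffeomorphism of a compact manifold.

**(E1)** If a set of full measure meets each unstable manifold in at most one point, the entropy is zero [21, Corollary 5.3].

**(E2)** Suppose that a fixed set of positive measure can be covered by $C(\varepsilon)e^{Hn}$ Bowen balls of length $n$ and radius $\varepsilon$, for each $\varepsilon>0$ and all large $n$. Then the entropy is at most $H$ [22, Theorem 1.1].

**Proposition 11 (Density).** The weights with $\mathcal Z_q=\emptyset$ are dense in $\mathcal Q$ for the $C^\infty$ topology.

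*Proof.* Let $\mathcal U\subset\mathcal Q$ be a nonempty open set on which the Hölder exponent of $\Delta_q$ on $\mathcal P_{R+3}$ is uniform. Let $\gamma>0$ be the product of this exponent, the Hölder exponent in (H1), and a contraction rate of the stable leaves. Put

$$
H=\inf_{q\in\mathcal U}\operatorname{ent}(N_q),
$$

and choose $q_0\in\mathcal U$ with $\operatorname{ent}(N_{q_0})<H+\gamma/2$. We may assume that $\mathcal Z_{q_0}\ne\emptyset$.

*Step 1: a family of weights.* By Lemmas 7 and 10, there are closed balls $O_1,\dots,O_I$ in $\mathcal P_{R+3}$ whose interiors cover $\mathcal Z_{q_0}$, and smooth functions $g_1,\dots,g_I$, such that

$$
\partial_{g_i}\Delta_q\ge1\quad\text{on the doubled ball }2O_i,\text{ for all $q$ near }q_0. \tag{14}
$$

Let $q_\theta=q_0+\sum_i\theta_ig_i$, with $\theta$ in a small closed cube $\Theta$ centered at zero. We index the associated objects by $\theta$. If $\Theta$ is small, then $q_\theta\in\mathcal U$ and $\mathcal Z_\theta\subset\bigcup_iO_i$.

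Fix $\varepsilon>0$ much smaller than the radii of the $O_i$ and the scale in (H2). For some integer $n_0$, the set $N_{q_0}$ is covered by at most $e^{(H+\gamma/2)n_0}$ open Bowen balls of radius $\varepsilon/2$ for the time interval $[-n_0,0]$. After shrinking $\Theta$, these balls cover every $N_\theta$. Concatenating time blocks gives families $\mathcal B_n$ of closed subsets of $\Omega$, independent of $\theta$, with

$$
\#\mathcal B_n\le Ce^{(H+\gamma/2)n}.
$$

Each family covers every $N_\theta$. The orbits of two points in one member stay $\varepsilon$-close on $[-n,0]$.

*Step 2: a given past rarely admits a tie.* For $B\in\mathcal B_n$, let $\Theta(B,i)$ be the compact set of those $\theta$ for which some $(m,m')\in\mathcal Z_\theta\cap O_i$ has $m\in B$. We claim that

$$
\operatorname{Leb}\Theta(B,i)\le Ce^{-\gamma n}. \tag{15}
$$

Suppose that $\theta^1,\theta^2\in\Theta(B,i)$ differ only in the $i$-th coordinate, with $\theta^2_i-\theta_i^1=\tau>0$. Let $(m_1,m_1')$ and $(m_2,m_2')$ be corresponding ties.

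The orbits of $m_1$ and $m_2$ are $\varepsilon$-close on $[-n,0]$. By (H2), we can move the second tie along the flow by a time $O(\varepsilon)$ so that $m_2$ is exponentially close to $[m_1,m_2]\in W^u_{C\varepsilon}(m_1)$. By (H1), there is then $y\in W^u(m_1)$ exponentially close to $m_2'$, and $y'\in W^u(m_2)$ exponentially close to $m_1$. The definition of $\gamma$ gives

$$
|\Delta_{\theta^2}(m_1,y)-\Delta_{\theta^2}(y',m_2')|\le Ce^{-\gamma n}.
$$

Since $m_2'\in N_{\theta^2}$, we have $\Delta_{\theta^2}(y',m_2')\le0$. Since $m_1\in N_{\theta^1}$, we have $\Delta_{\theta^1}(m_1,y)\ge0$. For large $n$ the pair $(m_1,y)$ lies in $2O_i$, so (14) gives $\Delta_{\theta^2}(m_1,y)\ge\tau$. Thus $\tau\le Ce^{-\gamma n}$, and Fubini's theorem proves (15).

*Step 3: the entropy drops.* Let $Y_\theta$ be the set of first components of $\mathcal Z_\theta$. By (15), the number of members of $\mathcal B_n$ that meet $Y_\theta$ has integral at most $Ce^{(H-\gamma/2)n}$ over $\Theta$. By Markov's inequality and the Borel–Cantelli lemma, for almost every $\theta$ this number is eventually at most $e^{(H-\gamma/4)n}$. Fix such a $\theta$.

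If $H<\gamma/4$, the number is eventually zero. Then $\mathcal Z_\theta=\emptyset$, as required.

Suppose that $H\ge\gamma/4$. Let $\mu$ be an ergodic measure of $\varphi^1$ on $N_\theta$ with positive entropy. Every point of a tie lies in an integer iterate of $Y_\theta$, so (E1) implies $\mu(Y_\theta)>0$.

By (H2), the distance between two orbits from one $B\in\mathcal B_n$ is bounded on $[-n,0]$ by a constant times the sum of their distances at $-n$ and $0$. Hence $B$ is covered by Bowen balls of any prescribed radius, whose number is independent of $n$. Applying (E2) to $\varphi^{-1}$, we find that $\mu$ has entropy at most $H-\gamma/4$. The variational principle now gives $\operatorname{ent}(N_\theta)\le H-\gamma/4$. This contradicts the definition of $H$. ∎

### 5.3 The periodic turnpike

**Theorem 12 (Generic collapse).** Let Assumption 1 hold, and let $\Omega$ be as in Section 2.3. The weights $q$ for which $N_q$ is a finite union of periodic orbits form an open and dense subset of

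$$
\mathcal Q=\{q\in C^\infty(M):\ q>0,\ \lambda_->2\nu_+\}.
$$

If $Q|_M$ is such a weight, then the following hold.

(a) Consider an infinite-horizon optimal solution of finite cost that starts off $M$ and has its $\omega$-limit set in $\Omega$. It converges exponentially to a periodic orbit in $N_q$.

(b) Let $\Omega=M$, and let $K$ be admissible. There are $C,c>0$ such that, for every $T$ and every optimal solution from $K$, some periodic orbit $\Gamma\subset N_q$ satisfies

$$
\operatorname{dist}(x(t),\Gamma)\le C\big(e^{-ct}+e^{-c(T-t)}\big)\qquad(0\le t\le T). \tag{16}
$$

*Proof.* Density follows from Proposition 11 and Lemma 9. For openness, suppose that $N_q$ is a finite union of periodic orbits. It is an isolated invariant set by (H3). Upper semicontinuity then gives $N_{\tilde q}\subset N_q$ for all $\tilde q$ near $q$.

In case (a), Proposition 8 places the $\omega$-limit set in $N_q$. In case (b), the distance hypothesis of Proposition 8 holds by Lemma 3. So for any neighborhood of $N_q$ there is $t_2$ such that all optimal solutions from $K$ lie in that neighborhood on $[t_2,T-t_2]$. In both cases, continuity keeps the solution near a single orbit $\Gamma$ on such an interval.

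Use an angle $\vartheta$ along $\Gamma$ and a transverse displacement $\xi$ in $M$. By (1) and (5), $\dot\vartheta$ is close to one and

$$
\frac{d\xi}{d\vartheta}=A_\Gamma(\vartheta)\xi+O(|\xi|^2)+O(e^{-ct}).
$$

The linear part has an exponential dichotomy because $\Gamma$ is hyperbolic. Integrate the stable part forwards from $t_2$ and the unstable part backwards from $T-t_2$. The quadratic term is absorbed because $\xi$ is small. This proves (16) on $[t_2,T-t_2]$, without the second term if $T=\infty$. The solutions stay in a compact set, so a larger $C$ covers the remaining times. ∎

Near a nondegenerate optimal steady state, the infinite-horizon problem has a smooth optimal feedback [23]. Near a collapsing manifold, even uniqueness fails.

**Corollary 13 (Loss of uniqueness).** In the setting of Theorem 12(b), let $z_0\neq0$ be small. For every sufficiently large finite $T$, some initial state in $M_{z_0}$ has two optimal solutions.

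*Proof.* The initial adjoints are bounded by (5), and limits of optimal solutions are optimal. If optimal solutions from $M_{z_0}$ were unique, they would therefore depend continuously on the initial state. The map $y(0)\mapsto y(T/2)$ would be homotopic to the identity of the closed manifold $M$, and hence onto. For large $T$ this contradicts (16). ∎

## 6 Sharpness of the threshold

We now consider arbitrary weights with $\lambda_+<2\nu_-$, and horizons $1\le T<\infty$. Write $p=(p_y,p_z)$ and introduce the rescaled adjoints

$$
\sigma=-\frac{p_z}{2z},\qquad\rho=\frac{p_y}{z^2},\qquad\omega=(\sigma,\rho).
$$

To compare covectors at different points, embed $M$ isometrically in a Euclidean space. Let $A(y)$ be the matrix that generates the cotangent lift of $\varphi^t$, extended isometrically to the normal bundle. Its backward growth rate is $\lambda_+$. Substitution in the extremal equations gives

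$$
\begin{aligned}
\dot y&=F(y)+O(z),&\dot\sigma&=\beta\sigma^2-2a\sigma-q+O(z),\\
\dot z&=z\big(a-\beta\sigma+O(z)\big),\quad&\dot\rho&=A(y)\rho+2(\beta\sigma-a)\rho+B(y,\sigma)+O(z).
\end{aligned}\tag{17}
$$

Here $B$ is smooth, each $O(z)$ is $z$ times a smooth function of $(y,z,\omega)$, and $\omega(T)=0$.

**Lemma 14 (Comparison of optimal solutions).** Let $0<\alpha<2\nu_--\lambda_+$, and let $z_0\ne0$ be small. Then $\omega$ is uniformly bounded along optimal solutions from $M_{z_0}$. For two such solutions with the same horizon, put

$$
e_y=d(y_1,y_2),\qquad e_z=|z_1-z_2|,\qquad e_\omega=|\omega_1-\omega_2|.
$$

For $n\le T$ and $\|e\|=\sup_{[0,n]}e^{-\alpha t}e(t)$, we have

$$
\|e_z\|+|z_0|\,\|e_\omega\|\le C|z_0|\big(\|e_y\|+e^{-\alpha n}e_\omega(n)\big), \tag{18}
$$

with $C$ independent of $z_0$, $n$ and $T$.

*Proof.* Choose $\nu<\nu_-$ and $\lambda>\lambda_+$ with $\alpha<2\nu-\lambda$. By (5), $|\dot y-F(y)|\le C|z_0|$. Comparison with true orbits on time blocks of fixed length shows that the backward propagator of $A(y(t))$ from $s$ to $t$ is bounded by $Ce^{\lambda(s-t)}$. Again by (5), the adjoint equation reads $\dot p_y=A(y)p_y+O(z^2)$. Corollary 5(a) gives

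$$
|p_y(t)|\le C\int_t^Te^{\lambda(s-t)}z(s)^2\,ds\le Cz(t)^2 .
$$

So $\rho$ is bounded, and $\sigma$ is bounded by (5).

Write $\tilde\sigma=\sigma_1-\sigma_2$, and likewise $\tilde\rho$ and $\tilde z$. With $e=e_y+e_z+|z_0|e_\omega$, subtraction in (17) gives

$$
\begin{aligned}
\dot{\tilde\sigma}&=-(\dot z_1/z_1+\dot z_2/z_2)\tilde\sigma+O(e),\\
\dot{\tilde\rho}&=\big(A(y_1)-2\dot z_1/z_1\big)\tilde\rho+O(|\tilde\sigma|+e),\\
\dot{\tilde z}&=(\dot z_1/z_1)\tilde z+O\big(|z_0|(e_y+e_z+e_\omega)\big).
\end{aligned}
$$

By Corollary 5(a), the first two equations contract backwards at rates $2\nu$ and $2\nu-\lambda$. Both exceed $\alpha$. Integrating from $n$ yields

$$
\|e_\omega\|\le C\big(e^{-\alpha n}e_\omega(n)+\|e\|\big).
$$

The third equation contracts forwards, and $\tilde z(0)=0$. Hence

$$
\|e_z\|\le C|z_0|\big(\|e_y\|+\|e_z\|+\|e_\omega\|\big).
$$

For small $|z_0|$ these two inequalities imply (18). ∎

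**Theorem 15 (No periodic collapse below the threshold).** Let Assumption 1 hold, fix $Q$, and let $z_0\ne0$ be sufficiently small.

(a) If $\lambda_+<\nu_-$, then optimal solutions from $M_{z_0}$ are unique for $1\le T<\infty$, and $\mathcal L(M_{z_0})=M$. No hyperbolicity is required.

(b) If the flow is Anosov and $\lambda_+<2\nu_-$, then, for an unstable bundle of dimension $d_u$,

$$
\operatorname{ent}\mathcal L(M_{z_0})\ge d_u\min\{\lambda_-,\,2\nu_--\lambda_+\}>0 .
$$

In particular, no finite union of periodic orbits has the measure turnpike property on $M_{z_0}$.

*Proof.* By (17), $y_1$ is a solution of a time-dependent vector field that is $C|z_0|$-close to $F$ in $C^1$. The curve $y_2$ solves the same equation up to an error $O(e_z+|z_0|e_\omega)$.

(a) Choose $\lambda_+<\lambda<\alpha<2\nu_--\lambda_+$. The flow of this field from time $s$ to time $t\ge s$ has Lipschitz constant at most $Ce^{\lambda(t-s)}$. For equal initial states, this gives

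$$
\|e_y\|\le C\big(\|e_z\|+|z_0|\,\|e_\omega\|\big).
$$

Take $n=T$ in (18) and use $e_\omega(T)=0$. We obtain $\|e_y\|\le C|z_0|\,\|e_y\|$, so the two solutions coincide. As in Corollary 13, the map $y(0)\mapsto y(T/2)$ is then onto for every $T$. Hence $\mathcal L(M_{z_0})=M$.

(b) Fix $0<\alpha<\min\{\lambda_-,2\nu_--\lambda_+\}$. The smallness of $z_0$ required in Lemma 14 depends on $\alpha$. We first allow this dependence and remove it at the end.

Consider two optimal solutions with horizon $2n$ that start in $W^u_1(m)\times\{z_0\}$. Suppose that $e_y\le\varepsilon$ on $[0,n]$, where $\varepsilon$ is small. The displacement $\exp_{y_1}^{-1}y_2$ solves the linearized equation of $F$ along $y_1$, with forcing

$$
O\big((\varepsilon+|z_0|)e_y+e_z+|z_0|e_\omega\big).
$$

After multiplication by $e^{-\alpha t}$, this linear equation has an exponential dichotomy with subspaces close to $E^u$ and $E^s\oplus\mathbb RF$. This holds along true orbits because $0<\alpha<\lambda_-$, and it persists along $y_1$ by the cone criterion. The initial displacement is almost tangent to $E^u$. Consequently

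$$
\|e_y\|\le Ce^{-\alpha n}+o(1)\|e_y\|+C\big(\|e_z\|+|z_0|\,\|e_\omega\|\big),
$$

where $o(1)\to0$ as $\varepsilon,z_0\to0$. Together with (18), this yields

$$
\|e_y\|+\|e_z\|+\|e_\omega\|\le Ce^{-\alpha n},\qquad\text{and in particular}\qquad e_y(0)\le Ce^{-\alpha n}. \tag{19}
$$

The disc $W^u_1(m)$ contains $ce^{d_u\alpha n}$ points at mutual distance greater than $Ce^{-\alpha n}$. By (19), their optimal solutions are pairwise $\varepsilon$-separated on $[0,n]$.

On the other hand, let $H>\operatorname{ent}\mathcal L(M_{z_0})$. For some $n_0$, at most $e^{Hn_0}$ orbit arcs of length $n_0$ approximate all such arcs in $\mathcal L(M_{z_0})$ to within $\varepsilon/4$. After a fixed time, each block of length $n_0$ of our solutions is within $\varepsilon/2$ of one of these arcs. On the initial interval the solutions are equicontinuous. So at most $Ce^{Hn}$ of them are pairwise $\varepsilon$-separated, and $H\ge d_u\alpha$.

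It remains to improve the exponent without shrinking $z_0$. Fix one $\alpha_0$ as above and a level $z_0$ for which (19) holds with $\alpha_0$. Let $\alpha>\alpha_0$ be another allowed exponent. By (5), there is a time $t_3$ after which $|z|$ is as small as the argument for $\alpha$ requires.

On $[t_3,n]$, repeat the estimates with a smaller $\varepsilon$, now keeping the initial terms. Let $\varrho(t)$ be the sum of $e_z(t)$ and the size of the $E^s\oplus\mathbb RF$ component of the displacement. We obtain

$$
e_y(t_3)+e_z(t_3)+e_\omega(t_3)\le C_\alpha\big(e^{-\alpha(n-t_3)}+\varrho(t_3)\big), \tag{20}
$$

where $C_\alpha$ is independent of large $t_3$. Denote the left side by $\mathcal E$. The estimates for $\alpha_0$, applied on $[0,t_3]$, bound all three differences at time $t$ by $Ce^{-\alpha_0(t_3-t)}\mathcal E$. In the equation for $\tilde z$, and in the forcing of the displacement, the factor $|z_0|$ may be replaced by $Ce^{-ct}$, by (5). Forward integration of the components that make up $\varrho$ therefore gives $\varrho(t_3)=o(1)\mathcal E$, when first $t_3\to\infty$ and then $\varepsilon\to0$. Here we use that the dichotomy subspaces at time $t_3$ approach those of the flow, since $\dot y_1-F(y_1)\to0$.

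The last term of (20) can thus be absorbed. This gives $e_y(0)\le C\mathcal E\le Ce^{-\alpha n}$, and the counting argument yields $H\ge d_u\alpha$ for the fixed level $z_0$. The entropy bound follows. The last assertion follows from the variational principle and the observation after Definition 2. ∎

**Remark 16 (Cyclic variables).** Suppose that $M$ consists of trims of cyclic variables, as in [1]. Then $\|D\varphi^t\|$ grows at most linearly, so $\lambda_+=0$. Under Assumption 1, Theorem 15(a) shows that the turnpike is the whole manifold for every weight.

## 7 Speed regulation on a hyperbolic surface

Let $\Sigma$ be a closed surface of curvature $-1$. A particle with position $s\in\Sigma$ and velocity $v$ is to travel at unit speed:

$$
\dot s=v,\qquad\nabla_tv=u,\qquad h=\tfrac12(|v|^2-1).
$$

To obtain the form (OCP), embed $\Sigma$ isometrically in $\mathbb R^k$ and let the force be the tangential part of $u\in\mathbb R^k$.

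Here $M$ is the unit tangent bundle and $\varphi^t$ is the geodesic flow. On the universal cover its orbits are trims for the isometry group. We have $a=0$ and $\beta=1$ on $M$. The linearization is a fully actuated Jacobi equation, so Assumption 1 holds. Unit speed can be reached in unit time at locally bounded cost, so every compact set off $M$ is admissible.

The flow is Anosov with $\lambda_-=\lambda_+=1$ and $d_u=1$. Moreover $\kappa=P$, and comparison with constant weights gives

$$
\sqrt{\min q}\le\nu_-\le\nu_+\le\sqrt{\max q}.
$$

Theorems 12 and 15 yield the following picture for small $z_0\ne0$.

| Weight | Effective turnpike $\mathcal L(M_{z_0})$ |
|---|---|
| $\min q>1$ | the whole trim manifold $M$ |
| $\min q>\frac14$ | entropy at least $\min\{1,\,2\sqrt{\min q}-1\}$ |
| $\max q<\frac14$, $q$ in an open dense set | finitely many closed geodesics |

Weights close to a constant slightly above $\frac14$ show that the factor $2$ in Theorem 12 cannot be replaced by a smaller number.

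The example also shows that genericity is needed. If $Q$ is constant, the cost is symmetric. Since $\big|\frac d{dt}|v|\big|\le|u|$, the problem reduces to a scalar problem for the speed. For $v(0)\neq0$ the optimal force is parallel to $v$, so the particle follows the geodesic given by its initial direction. Thus all of $M$ is used.

Now take a constant $Q<\frac14$. An arbitrarily small smooth perturbation of $Q$ leaves the trim manifold, its flow, its zero cost and the storage function unchanged. For a suitable such perturbation, every infinite-horizon optimal solution with $|v(0)|\neq1$ converges to one of finitely many closed geodesics.

## 8 Conclusions and Outlook

For scalar output regulation under Assumption 1, a manifold turnpike need not be the attractor of the optimal solutions that start off it. The manifold is used entirely if its flow expands more slowly than it is approached. If the flow is Anosov and expands more than twice as fast, the turnpike generically consists of finitely many periodic orbits. These orbits are unstable for the free motion, and their average cost does not distinguish them from other orbits. They are selected by the transverse Riccati equation through the function $\Delta_q$.

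Several questions remain open. We have not determined whether the entropy bound of Theorem 15 is attained, nor what happens when the rates lie on different sides of the threshold along different orbits. In higher codimension the direction of approach becomes an additional variable in the selection problem. Terminal constraints and nonuniformly hyperbolic flows are also not covered.
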